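# Resolving Ion Channel Contributions to Interspike Interval Statistics near a Stable Limit Cycle, to All Orders in Weak Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random channel gating limits the precision with which a nerve cell can fire. Pu and Thomas decomposed this imprecision into contributions from the edges of the channel state graph. Their theorem gives the leading term of the inter-*phase* interval variance of a Langevin model, and it assumes that small-noise expansions exist. Here we treat the inter-*spike* intervals themselves, for Langevin and discrete channel models with a linearly stable limit cycle and a transverse spike threshold. We prove that every joint cumulant of successive intervals has an asymptotic expansion, to all orders, in the noise intensities of the individual edges. This holds over exponentially many cycles, conditionally on regular firing, an event of probability exponentially close to one. For the discrete model with comparable channel populations we remove the conditioning, provided that the cycle spikes once per period, its basin is dense, and the channels always influence the current. The expansion then describes the exact stationary spike train. Without the density hypothesis the stationary variance can be exponentially large. We give explicit formulas for the pairwise interactions between edges and for the leading error of the Langevin approximation.

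## 1 Introduction

A neuron driven by a constant current may fire almost periodically, but its spike times jitter. One cause is the finite number of its ion channels, each of which moves at random on a graph of molecular states [1]. It is natural to ask how much of the jitter comes from each transition. The question is difficult under current clamp, where the channels drive the voltage and the voltage sets the transition rates.

Schmandt and Galán observed that the noise on many transitions can be discarded with little effect, an approximation they called *stochastic shielding* [2]. Schmidt and Thomas quantified the importance of each edge under voltage clamp [3]. Pu and Thomas took up the current-clamp problem in [4, 5]. Their Noise Decomposition Theorem [5, Theorem 1] concerns the inter-phase interval (IPI), the time needed to return to an isochron. In its limit-cycle form it reads

$$
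\sigma^2_{\rm IPI}=\sum_k\epsilon_k\,\sigma^2_{\phi,k}+O(\epsilon^2),\qquad
\sigma^2_{\phi,k}=\int_0^T\lambda_k(\gamma(t))\,\big(\zeta_k\cdot Z(t)\big)^2\,dt. \tag{1}
$$

Here $\gamma$ is the limit cycle, $T$ its period and $Z$ its infinitesimal phase response curve. Edge $k$ has flux $\lambda_k$, stoichiometry vector $\zeta_k$ and noise intensity $\epsilon_k\le\epsilon$.

That theorem is restricted to first order and to the Langevin approximation. It assumes a stationary regime and expansions of the first two return-time moments (assumption A3 of [5]). It also does not cover the interspike interval (ISI), which is what one measures. Pu and Thomas proposed an analogous decomposition for the ISI variance and supported it numerically. They found that this variance depends on the detection threshold, which (1) cannot express.

Other work addresses parts of the problem. Mori and Kori [6] and Mori and Mikhailov [7] obtained threshold-dependent period variances by linearization, and the formula is split by noise source in [8]. Schwalger and Lindner computed weak-noise interval correlations for adapting neurons [9]. Linearized random Poincaré maps are studied in [10, 11]. Holzhausen et al. showed that intervals between mean–return-time isochrons are uncorrelated [12]. Rigorous limit theorems cover a first passage time of the discrete channel model [13, Theorem 2.5] and the long-time phase of a diffusion near a limit cycle [14]. To our knowledge, no earlier result gives higher-order ISI expansions for these models with controlled remainders, or identifies their stationary ISI variance when rare excursions are included.

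In this paper we prove both kinds of result. Suppose that the limit cycle is linearly stable and the threshold is transverse to it. After a transient, and conditionally on regular firing, Theorem 1 gives

$$
\sigma^2_{\rm ISI}=\sum_k\epsilon_k\,\sigma^2_{{\rm ISI},k}+\sum_{2\le|\nu|\le m}\kappa_\nu\boldsymbol\epsilon^\nu+O(\epsilon^{m+1}),\qquad
\sigma^2_{{\rm ISI},k}=\int_{-\infty}^T\lambda_k(\gamma(t))\,\big(\zeta_k\cdot R(t)\big)^2dt \tag{2}
$$

for every $m\ge1$. The *interval response curve* $R$ accounts for noise that acted before the interval began. One recursion produces all the coefficients, for the variance and for every other joint cumulant. No expansion is assumed, and (1) is recovered as a special case.

Theorem 2 removes the conditioning for the discrete channel model, under hypotheses H3–H4 below. The main one is that the basin of the cycle be dense. Proposition 1 shows that this hypothesis cannot simply be omitted.

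The paper is organized as follows. In §2 we define the models, the intervals and the recursion. In §3 we state the assumptions and prove the two theorems. In §4 we compare ISIs with IPIs and quantify the errors of shielding and of the Langevin approximation. In §5 we discuss related methods and limitations.

## 2 Definitions, Notation and Terminology

Throughout, "smooth" means $C^\infty$. Constants $C$ may change from line to line and do not depend on the noise intensities.

### 2.1 The Markov and Langevin Models

Each channel type has a finite, strongly connected state graph with at least two states. Let $\mathcal E$ be the set of all directed edges. The state $x=(v,q)$ consists of the voltage and the fractions of channels in each molecular state. The fractions of each type sum to one, so $x$ lies in an affine space of some dimension $d$. All derivatives are taken within that space. The Hodgkin–Huxley (HH) model has $|\mathcal E|=28$ and $d=12$.

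Edge $k$ leads from state $i(k)$ to state $j(k)$ at a smooth per capita rate $\alpha_k(v)>0$. Put

$$\zeta_k=e_{j(k)}-e_{i(k)},\qquad \lambda_k(x)=\alpha_k(v)\,q_{i(k)},\qquad \partial_k=\zeta_k\cdot\nabla .$$

The mean-field equation, whose flow we denote by $\Phi_t$, is

$$\dot x=F(x)=f(x)\,e_v+\sum_k\lambda_k(x)\zeta_k . \tag{3}$$

We work on the product $\mathcal D$ of an interval $[v_-,v_+]$ with the simplices of channel fractions. We assume that $f$ is smooth, positive on the face $v=v_-$ and negative on the face $v=v_+$. The standard example is the *ohmic* current balance, with positive conductances,

$$C_mf=I_{\rm app}-g_L(v-V_L)-\sum_{\rm ion}\bar g_{\rm ion}\,q_{\rm open,ion}\,(v-V_{\rm ion}). \tag{4}$$

Strong connectivity has two consequences. The vectors $\zeta_k$ span the directions with zero voltage component. Also, all fluxes are positive for $t>0$ along every solution of (3) in $\mathcal D$.

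Give each edge its own intensity $\epsilon_k\in[0,\epsilon]$, and fix a set $J\subset\mathcal E$ of edges to be treated as discrete. We study the process $X=(V,Q)$ given by

$$dX=F\,dt+\sum_{k\notin J}\sqrt{\epsilon_k\lambda_k}\,\zeta_k\,dW_k+\sum_{k\in J}\zeta_k\,(\epsilon_k\,d\mathcal N_k-\lambda_k\,dt). \tag{5}$$

The $W_k$ are independent Wiener processes, and $\mathcal N_k$ counts events occurring at rate $\lambda_k/\epsilon_k$. Noise terms with $\epsilon_k=0$ are omitted. The generator is

$$\mathcal LU=F\cdot\nabla U+\sum_{k\notin J}\frac{\epsilon_k\lambda_k}{2}\partial_k^2U+\sum_{k\in J}\frac{\lambda_k}{\epsilon_k}\Big[U(x+\epsilon_k\zeta_k)-U(x)-\epsilon_k\partial_kU(x)\Big]. \tag{6}$$

The process is well defined until it leaves a compact set on which the fluxes are positive. This is all that Theorem 1 uses.

Taking $J=\emptyset$ gives the *Langevin model* of [4, 5]. Taking $J=\mathcal E$, with $\epsilon_k=1/N_{\rm ion}$ on the edges of each type, gives the exact *Markov model* with $N_{\rm ion}$ channels of that type. The Markov model is defined in $\mathcal D$ for all time.

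### 2.2 Stochastic Shielding

To shield edge $k$ is to set $\epsilon_k=0$. This keeps its mean flux and removes its fluctuations. For a multi-index $\nu\in\mathbb N_0^{\mathcal E}$ we write $\boldsymbol\epsilon^\nu=\prod_k\epsilon_k^{\nu_k}$ and $|\nu|=\sum_k\nu_k$. An expansion that is uniform over $\boldsymbol\epsilon\in[0,\epsilon]^{\mathcal E}$ describes all shielded models at once.

### 2.3 First passage times and interspike intervals

We make two standing assumptions.

- **H1.** Equation (3) has a periodic orbit $\Gamma=\{\gamma(t)\}\subset\mathcal D$ of minimal period $T$. Its nontrivial Floquet multipliers $\mu_1,\dots,\mu_{d-1}$ have modulus less than one.
- **H2.** Near $p=\gamma(0)$, the detection surface is $\Sigma=\{h=0\}$, where $h$ is smooth, $h(p)=0$, $F\cdot\nabla h(p)>0$, and $\partial_kh\equiv0$ for $k\in J$.

A voltage threshold $h=v-u$ with $f(p)>0$ satisfies H2 for every $J$. The isochron of (3) through $p$ satisfies H2 when $J=\emptyset$.

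Let $\Pi$ and $\tau$ be the deterministic return map and return time on $\Sigma$ near $p$. Choose coordinates $y\in\mathbb R^{d-1}$ on $\Sigma$, centered at $p$, and numbers $\rho_0,\rho$ with $\|D\Pi(0)\|<\rho_0<\rho<1$. For small $r_0$ we have $\|D\Pi\|\le\rho_0$ and $|\tau-T|\le T/4$ on $\{|y|\le r_0\}$. Define

$$B=\{|y|\le\rho_0r_0\}\subset\Sigma,\qquad \mathcal Q=\{|y|\le r_0\}\times[-T,3T],\qquad \Psi(y,s)=\Phi_s(y).$$

For small $r_0$, the map $\Psi$ is a local diffeomorphism and the fluxes are positive on its image. For small $\epsilon$, paths of $X$ therefore lift to the box $\mathcal Q$. So do the operators $\partial_k$ and $\mathcal L$, and $F\cdot\nabla$ becomes $\partial/\partial s$. We call $\{s=\tau(y)\}$ the *top* of the box.

**Definition 1.** A *cycle* starts at a point of $B$, lifted to $s=0$. It ends as soon as one of the following occurs: $s\ge\tau(y)$; $|y|\ge\rho r_0$; $s\le-T/2$; or time $2T$ has elapsed. It is *regular* if it ends for the first reason only.

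Near the top, $h\circ\Psi$ has the sign of $s-\tau(y)$, and jumps preserve $h$. A regular cycle therefore ends exactly on the top, at a point whose image $\Pi y$ lies in $B$. The next cycle starts there. We write $I_n$ for the duration of the $n$th cycle, and $\Omega_n$ for the event that the first $n$ cycles are regular. These durations are ISIs for a voltage threshold and IPIs for an isochron.

### 2.4 Phase response and interval response curves

The adjoint equation along a solution $x(t)$ of (3) is

$$\dot\psi=-DF(x(t))^{\mathsf T}\psi . \tag{7}$$

The phase response curve $Z$ is its periodic solution along $\gamma$ with $Z\cdot F=1$.

**Definition 2.** For $t\le0$, let $P(t)$ solve (7) along $\gamma$ with $P(0)=\nabla h(p)/(F\cdot\nabla h)(p)$. Put $P(t)=0$ for $t>0$. The *interval response curve* is

$$R(t)=P(t-T)-P(t).$$

With $R_k=\zeta_k\cdot R$, define

$$\mathcal C_k(j)=\int_{\mathbb R}\lambda_k(\gamma(t))\,R_k(t)\,R_k(t-jT)\,dt,\qquad \sigma^2_{{\rm ISI},k}=\mathcal C_k(0).$$

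Let $M_t=D\Phi_T(\gamma(t))$. For $t\le0$ we have $P(t-T)=M_t^{\mathsf T}P(t)$ and $(P-Z)\cdot F=0$. On the covectors that annihilate $F(\gamma(t))$, the eigenvalues of $M_t^{\mathsf T}$ are $\mu_1,\dots,\mu_{d-1}$. Hence $P-Z$ and $R$ decay exponentially as $t\to-\infty$, and the integrals converge.

### 2.5 Small-noise expansions

To study $\ell$ successive intervals, take copies $\mathcal Q_i$ of the box, indexed by the integers $i\le\ell$. Boxes $1,\dots,\ell$ carry the observed intervals, and the others carry the past. A *chain function* $g=(g_i)$ consists of one smooth function on each box. It is *decaying* if, for each $n$, there is $C_n$ with $\|g_i\|_{C^n}\le C_n\rho^{-i}$ for all $i\le\ell$.

Put $\bar g_j(y)=\int_0^{\tau(y)}g_j(y,s)\,ds$, and define

$$(\mathcal Kg)_i(y,s)=\int_s^{\tau(y)}g_i(y,s')\,ds'+\sum_{j=i+1}^{\ell}\bar g_j(\Pi^{j-i}y),\qquad \langle g\rangle=\sum_{j\le\ell}\bar g_j(0).$$

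Thus $\mathcal K$ integrates along the deterministic future. For decaying $g$, the number $\langle g\rangle$ is its integral along $\gamma$ over $-\infty<t<\ell T$. Here the point $(0,s)\in\mathcal Q_i$ corresponds to $t=(i-1)T+s$.

Let $\mathbf 1_j$ equal one on $\mathcal Q_j$ and zero on the other boxes. Then $\Theta_j=\mathcal K\mathbf 1_j$ is the time that the deterministic path has still to spend in box $j$. For complex parameters $\xi_1,\dots,\xi_\ell$, let $\xi=\sum_j\xi_j\mathbf 1_j$.

Taylor expansion of (6) produces the operators

$$A_{k,j}=\frac{\lambda_k}{(j+1)!}\,\partial_k^{\,j+1}\quad\text{if }j=1\text{ or }k\in J,\qquad A_{k,j}=0\quad\text{otherwise}.$$

**Definition 3.** Let $w=\sum_\nu\boldsymbol\epsilon^\nu w_\nu$ be the formal power series that solves

$$w=\mathcal K\Big[\xi+\sum_{k}\sum_{j\ge1}\epsilon_k^{\,j}\,e^{-w}A_{k,j}\,e^{w}\Big]. \tag{8}$$

By Lemma 3 below, the restriction of $w_\nu$ to $\mathcal Q_i$ tends to a polynomial $\omega_\nu(\xi_1,\dots,\xi_\ell)$ with constant coefficients as $i\to-\infty$. Given indices $j_1,\dots,j_r\in\{1,\dots,\ell\}$, with repetitions allowed, set

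$$\kappa_\nu=\frac{\partial^r\omega_\nu}{\partial\xi_{j_1}\cdots\partial\xi_{j_r}}(0).$$

Shrinking $r_0$ only restricts the functions $w_\nu$. The coefficients $\kappa_\nu$ therefore depend only on the model in an arbitrarily small neighborhood of $\Gamma$.

## 3 Noise Decomposition to All Orders

### 3.1 Assumptions for the Stationary Spike Train

Our first theorem needs only H1–H2. The second includes excursions far from $\Gamma$, and uses two more assumptions.

- **H3.** The process is the Markov model. Each population $N_{\rm ion}$ is at least a fixed positive fraction of the total number $N$ of channels. The section is $h=v-u$, and $\Gamma$ meets $\{v=u\}$ at exactly two points, both transversally.
- **H4.** The basin of attraction of $\Gamma$ is dense in $\mathcal D$. At every point of $\mathcal D$, some edge has $\partial_kf\ne0$.

Under H3, a *spike* is any time at which $V=u$ and $f(X)>0$, however far $X$ is from $\Gamma$. An ISI is the time between consecutive spikes.

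*Remark 1.* The second part of H4 holds for (4) whenever two channel types have different reversal potentials, as in the HH model. By the stable manifold theorem, the first part holds if every trajectory converges either to $\Gamma$ or to one of finitely many unstable hyperbolic equilibria.

### 3.2 Noise Decomposition Theorems

We write $\operatorname{cum}$ for a joint cumulant. The cases $r=1$ and $r=2$ are the mean and the covariance.

**Theorem 1 (Regular firing).** *Assume H1–H2. There is $c>0$ with the following property. Fix $m,\ell,r\ge1$ and $j_1,\dots,j_r\in\{1,\dots,\ell\}$. For small $\epsilon$, uniformly in $\boldsymbol\epsilon\in[0,\epsilon]^{\mathcal E}$, in the starting point $y\in B$, and in $0\le n\le e^{c/\epsilon}$, we have $\mathbb P_y(\Omega_{n+\ell})\ge1-e^{-c/\epsilon}$ and*

$$\operatorname{cum}\big(I_{n+j_1},\dots,I_{n+j_r}\,\big|\,\Omega_{n+\ell}\big)=\sum_{r-1\le|\nu|\le m}\kappa_\nu\boldsymbol\epsilon^\nu+O\big(\epsilon^{m+1}+\epsilon^{r-1}\rho^n\big). \tag{9}$$

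*The series for the covariance at lag $j\ge0$ begins with $\sum_k\epsilon_k\mathcal C_k(j)$. For a single interval, take $\ell=1$ and put*

$$\Theta=\Theta_1,\qquad a_l=\tfrac12\mathcal K[\lambda_l\,\partial_l^2\Theta],\qquad b_l=\mathcal K[\lambda_l(\partial_l\Theta)^2].$$

*Through second order, the series for the variance is*

$$\sum_k\epsilon_k\sigma^2_{{\rm ISI},k}+\sum_{k,l}\epsilon_k\epsilon_l\Big\langle\lambda_k\big(\tfrac12\partial_k^2b_l+2\,\partial_k\Theta\,\partial_ka_l\big)\Big\rangle+\sum_{k\in J}\epsilon_k^2\big\langle\lambda_k\,\partial_k\Theta\,\partial_k^2\Theta\big\rangle, \tag{10}$$

*and the series for the third cumulant is*

$$3\sum_{k,l}\epsilon_k\epsilon_l\big\langle\lambda_k\,\partial_k\Theta\,\partial_kb_l\big\rangle+\sum_{k\in J}\epsilon_k^2\big\langle\lambda_k(\partial_k\Theta)^3\big\rangle. \tag{11}$$

**Theorem 2 (Stationary firing).** *Assume H1–H4. For large $N$, the Markov chain of states at successive spikes has a unique stationary law. Under that law, with no conditioning, the ISIs satisfy*

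$$\operatorname{cum}(I_{j_1},\dots,I_{j_r})=\sum_{r-1\le|\nu|\le m}\kappa_\nu\boldsymbol\epsilon^\nu+O(N^{-m-1})$$

*for all fixed $m,r$ and $j_1,\dots,j_r$. The coefficients are those of Theorem 1 with $J=\mathcal E$.*

**Proposition 1 (A global hypothesis is needed).** *Assume H1–H3, and let $f$ be ohmic with two channel types of different reversal potentials. The rates can be changed, only at voltages below those visited by $\Gamma$, so that they remain smooth and positive and the stationary ISI variance is at least $e^N$ for all large $N$. The change affects neither H1–H3 nor any coefficient $\kappa_\nu$.*

Proposition 1 is proved in Appendix B.

*Remark 2.* The transient term in (9) is absorbed by $O(\epsilon^{m+1})$ once $n\ge m\log\epsilon/\log\rho$. This gives (2).

The proofs of the theorems rest on five lemmas.

**Lemma 1.** *There is $c>0$ such that, for small $\epsilon$, a cycle started anywhere in $B$ is irregular with probability at most $e^{-3c/\epsilon}$.*

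*Proof.* Stop $X$ when it leaves a compact neighborhood of $\Psi(\mathcal Q)$ on which the fluxes are positive. Let $M$ be one coordinate of its martingale part. The jumps of $M$ have size at most $\epsilon$, and its predictable quadratic variation grows at rate at most $C\epsilon$. Since $e^z-1-z\le z^2$ for $|z|\le1$, the process $\exp\big((\theta M(t)-C\theta^2t)/\epsilon\big)$ is a supermartingale for $|\theta|\le1$. Hence, for $0<\theta\le1$,

$$\mathbb P\Big(\sup_{t\le2T}|M(t)|\ge\delta\Big)\le2\exp\big(-(\theta\delta-2CT\theta^2)/\epsilon\big).$$

If all coordinates stay below $\delta$, Gronwall's inequality gives $|X(t)-\Phi_t(y)|\le C\delta$ on $[0,2T]$. The lifted path then stays within $C\delta$ of $(y,t)$. For small fixed $\delta$, such a cycle is regular. Now choose $\theta$ small enough that $\theta\delta>2CT\theta^2$. ∎

**Lemma 2.** *The chain function $G=\mathcal Kg$ satisfies*

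$$F\cdot\nabla G=-g,\qquad G_i(y,\tau(y))=G_{i+1}(\Pi y,0)\ \ (i<\ell),\qquad G_\ell(y,\tau(y))=0 .$$

*If $g$ is decaying, so is $G-\langle g\rangle$.*

*Proof.* The three identities follow from the definition of $\mathcal K$.

We next show that $\|\Pi^j\|_{C^n}\le C_n\rho_0^j$. This is clear for $n\le1$. For $n\ge2$, the chain rule writes $D^n\Pi^{j+1}$ as $(D\Pi\circ\Pi^j)D^n\Pi^j$ plus terms containing at least two lower-order derivatives of $\Pi^j$. Induction on $n$ gives

$$\|D^n\Pi^{j+1}\|\le\rho_0\|D^n\Pi^j\|+C\rho_0^{2j},$$

which implies the claim. Now write

$$G_i-\langle g\rangle=\int_s^{\tau(y)}g_i\,ds'-\sum_{j\le i}\bar g_j(0)+\sum_{j=i+1}^\ell\big(\bar g_j\circ\Pi^{j-i}-\bar g_j(0)\big).$$

The first two terms are $O(\rho^{-i})$ in each $C^n$. The third is bounded in $C^n$ by $C\sum_{j>i}\rho^{-j}\rho_0^{j-i}\le C\rho^{-i}$. ∎

**Lemma 3.** *Equation (8) has a unique formal solution. Each $w_\nu$ is a polynomial in $\xi_1,\dots,\xi_\ell$ of degree at most $|\nu|+1$ that vanishes at $\xi=0$. Each coefficient of this polynomial is a constant plus a decaying chain function.*

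*Proof.* At order zero, $w_0=\sum_j\xi_j\Theta_j$, and Lemma 2 applies.

The expression $e^{-w}\partial_k^{j+1}e^w$ is a linear combination of products of between one and $j+1$ derivatives of $w$, each of positive order. Hence for $\nu\ne0$, equation (8) gives $w_\nu$ as $\mathcal K$ applied to a finite linear combination of terms

$$\lambda_k\prod_{i=1}^{n}\partial_k^{\,s_i}w_{\nu^{(i)}},\qquad s_i\ge1,\quad1\le n\le j+1,\quad\sum_i|\nu^{(i)}|=|\nu|-j .$$

Only lower orders appear, so the solution exists and is unique. By induction, each term vanishes at $\xi=0$ and has degree at most $|\nu|-j+n\le|\nu|+1$. Its coefficients are decaying, because differentiation removes the constants. Lemma 2 completes the induction. ∎

**Lemma 4.** *Suppose that at every point of a solution of (3), some edge has $\partial_kf\neq0$. If a solution $\psi$ of (7) along it satisfies $\zeta_k\cdot\psi=0$ for all $k$ on an open interval, then $\psi=0$.*

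*Proof.* The $\zeta_k$ span the directions with zero voltage component, so $\psi=\psi_v\nabla v$ on the interval. Differentiating $\zeta_k\cdot\psi=0$ gives $0=\psi\cdot DF\zeta_k=\psi_v\,\partial_kf$ for every $k$. Thus $\psi_v=0$. ∎

**Lemma 5.** *Assume H1–H4, and let $t_B=\inf\{t\ge1:X(t)\in B\}$. For every $\delta>0$ and integer $j\ge1$ there is $C$ such that $\mathbb E_x[t_B^{\,j}]\le Ce^{\delta N}$ for all large $N$ and all initial states $x$.*

*Proof.* See Appendix A. ∎

### 3.3 Proof of Theorem 1

Lemma 1 and the strong Markov property give $\mathbb P_y(\Omega_{n+\ell}^c)\le(n+\ell)e^{-3c/\epsilon}\le e^{-c/\epsilon}$. The rest of the proof has four steps. All estimates are uniform for complex $|\xi_j|\le1$.

**1. We construct an approximate solution of the backward equation.** Put

$$w^{[m]}=\sum_{|\nu|\le m}\boldsymbol\epsilon^\nu w_\nu,\qquad U=\exp w^{[m]}.$$

By Lemma 3, $U$ and $1/U$ are bounded uniformly over all boxes. Each derivative of $U$ of positive order is $O(\rho^{-i})$ on $\mathcal Q_i$. At any point of $\mathcal Q_i$ that can be visited before a cycle ends, Taylor's theorem applied to (6) therefore gives

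$$(\mathcal L+\xi)U=U\Big[F\cdot\nabla w^{[m]}+\xi+\sum_k\sum_{j=1}^m\epsilon_k^{\,j}\,U^{-1}A_{k,j}U\Big]+O(\epsilon^{m+1}\rho^{-i}).$$

The bracket is a polynomial in $\boldsymbol\epsilon$. Its coefficients of degree at most $m$ vanish, by (8) and Lemma 2. The other coefficients are built from products of derivatives of the $w_\nu$, so they are decaying. Consequently

$$|(\mathcal L+\xi)U|\le C\epsilon^{m+1}\rho^{-i}\quad\text{at these points of }\mathcal Q_i. \tag{12}$$

**2. We apply Dynkin's formula along the whole sequence of cycles.** Lift cycle number $j$ to the box $\mathcal Q_{j-n}$, and call the lifted process $\tilde X$. Stop at the end of the first irregular cycle or at the end of cycle $n+\ell$, whichever comes first. Consider

$$\mathcal M(t)=\exp\Big(\int_0^t\xi(\tilde X(t'))\,dt'\Big)\,U(\tilde X(t)).$$

The exponential factor has modulus at most $e^{2\ell T}$, so $\mathcal M$ is bounded uniformly in $n$. By Lemma 2, $\mathcal M$ is unchanged when the path passes from the top of one box to the start of the next.

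Each cycle lasts at most $2T$. Dynkin's formula, applied in each box, and (12) give

$$\big|\mathbb E_y\mathcal M(\text{end})-\mathcal M(0)\big|\le C\epsilon^{m+1}\sum_{i\le\ell}\rho^{-i}\le C\epsilon^{m+1}.$$

On $\Omega_{n+\ell}$ the path ends on the top of $\mathcal Q_\ell$, where $U=1$. There $\mathcal M(\text{end})=\exp\sum_j\xi_jI_{n+j}$. The complementary event is exponentially unlikely, so

$$\mathbb E_y\Big[\exp\sum_j\xi_jI_{n+j}\,\Big|\,\Omega_{n+\ell}\Big]=U_{1-n}(y,0)\,\big(1+O(\epsilon^{m+1})\big).$$

**3. We pass to cumulants.** The last factor is holomorphic in $\xi$, and its principal logarithm is $O(\epsilon^{m+1})$ on the unit polydisc. Cauchy's estimates give

$$\operatorname{cum}\big(I_{n+j_1},\dots,I_{n+j_r}\mid\Omega_{n+\ell}\big)=\sum_{|\nu|\le m}\boldsymbol\epsilon^\nu\,\frac{\partial^r(w_\nu)_{1-n}(y,0)}{\partial\xi_{j_1}\cdots\partial\xi_{j_r}}\bigg|_{\xi=0}+O(\epsilon^{m+1}). \tag{13}$$

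By Lemma 3, the coefficient of $\boldsymbol\epsilon^\nu$ vanishes when $|\nu|+1<r$. Otherwise it equals $\kappa_\nu+O(\rho^n)$. This proves (9).

**4. We compute the first coefficients.** The coefficient of $\epsilon_k$ in (8) is

$$w_{(k)}=\tfrac12\mathcal K\big[\lambda_k\big(\partial_k^2w_0+(\partial_kw_0)^2\big)\big].$$

The first-order covariance at lag $j$ is therefore $\sum_k\epsilon_k\langle\lambda_k\,\partial_k\Theta_1\,\partial_k\Theta_{1+j}\rangle$.

For $x$ near $\gamma(t)$ with $t<jT$, let $\vartheta(x)$ be the time needed to reach the top of box $j$. Differentiating $h(\Phi_{\vartheta(x)}(x))=0$ gives

$$\nabla\vartheta(\gamma(t))=-D\Phi_{jT-t}(\gamma(t))^{\mathsf T}P(0)=-P(t-jT).$$

The function $\Theta_j$ is the difference of these times for tops $j$ and $j-1$, where the time to a top already passed counts as zero. Hence $\nabla\Theta_{1+j}=-R(t-jT)$ along $\gamma$, and the covariance coefficient is $\mathcal C_k(j)$.

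For $\ell=1$ we have $w_0=\xi_1\Theta$ and $w_{(l)}=\xi_1a_l+\tfrac12\xi_1^2b_l$. The second-order part of the bracket in (8) is

$$\sum_{k,l}\epsilon_k\epsilon_l\frac{\lambda_k}{2}\big(\partial_k^2w_{(l)}+2\,\partial_kw_0\,\partial_kw_{(l)}\big)+\sum_{k\in J}\epsilon_k^2\frac{\lambda_k}{6}\big(\partial_k^3w_0+3\,\partial_kw_0\,\partial_k^2w_0+(\partial_kw_0)^3\big).$$

Apply $\langle\cdot\rangle$. Twice the coefficient of $\xi_1^2$ is the second-order part of (10), and six times the coefficient of $\xi_1^3$ is (11). ∎

### 3.4 Proof of Theorem 2

Take $\epsilon=1/\min N_{\rm ion}$, which is comparable to $1/N$. Let $Y_n$ be the state at the $n$th spike.

**1. The spike chain has a unique stationary law.** Between transitions the voltage solves an autonomous scalar equation, so it is monotone. Consecutive spikes are therefore separated by at least one transition. By Lemma 5 spikes never cease. Thus $(Y_n)$ is a Markov chain on the finite set of states $(u,q)$ with $f(u,q)>0$.

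Transition times have conditional densities, so almost surely none occurs while $V=u$. Hence $V<u$ just before each spike. Fix a spike state $(u,q')$. For small $\delta$ we have $f(\cdot,q')>0$ on $[u-2\delta,u]$, and from any given spike state $V$ reaches $u-\delta$ with positive probability. With positive probability the channels then reach $q'$ before $V$ has moved by $\delta$, and remain there until $V=u$. The chain is therefore irreducible. Call its stationary law $\pi$.

**2. A regular cycle is one ISI.** By H3, the only point of $\Gamma$ with $v=u$ and $f\ge0$ is $p$. For small $r_0$, the spike states in the region $\{-T/2\le s\le\tau(y)\}$ of the box are therefore exactly the face $\{s=0\}$ and the top. Near $\{s=0\}$ the voltage is continuous and strictly increasing, so the path cannot return to that face. The first spike after the start of a regular cycle is its endpoint.

**3. The stationary law is concentrated on $B$.** Let $n_B=\min\{n\ge1:Y_n\in B\}$. It is at most the number of transitions up to time $t_B$. The total transition rate is at most $CN$, so Lemma 5 gives $\mathbb E_yn_B\le C_\delta e^{\delta N}$ for every $\delta>0$. Decomposing the stationary chain according to its last visit to $B$, we obtain

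$$\pi(B^c)=\sum_{n\ge1}\mathbb P_\pi(Y_0\in B,\ Y_1,\dots,Y_n\notin B)\le\max_{y\in B}\mathbb P_y(Y_1\notin B)\cdot\max_y\mathbb E_yn_B .$$

By Lemma 1 and Step 2, the first factor is at most $e^{-3c/\epsilon}$. Choosing $\delta$ small shows that $\pi(B^c)$ is exponentially small in $N$.

**4. Excursions do not contribute to any coefficient.** Let $\Omega=\{Y_0\in B\}\cap\Omega_{N+\ell}$. By Step 3 and Theorem 1, $\mathbb P_\pi(\Omega^c)\le e^{-c'N}$ for some $c'>0$.

Let $G$ be a monomial in $I_{N+1},\dots,I_{N+\ell}$. Since $I_1\le t_B$, stationarity, Hölder's inequality and Lemma 5 give $\mathbb E_\pi G^2\le C_\delta e^{\delta N}$ for every $\delta>0$. As $G$ is bounded on $\Omega$,

$$\big|\mathbb E_\pi G-\mathbb E_\pi[G\mid\Omega]\big|\le\big(\mathbb E_\pi G^2\;\mathbb P_\pi(\Omega^c)\big)^{1/2}+C\,\mathbb P_\pi(\Omega^c).$$

This is exponentially small when $\delta<c'$.

Moments are polynomials in cumulants. Theorem 1 with $n=N$ therefore shows that $\mathbb E_y[G\mid\Omega_{N+\ell}]$ equals the moment computed from the truncated series in (9), up to $O(N^{-m-1})$, uniformly in $y\in B$. Averaging over $y$ gives the same statement for $\mathbb E_\pi[G\mid\Omega]$, and hence for $\mathbb E_\pi G$. Converting back to cumulants, and shifting the indices by stationarity, completes the proof. ∎

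## 4 Consequences of the Decomposition

### 4.1 Comparing $\sigma^2_{\rm ISI}$ and $\sigma^2_{\rm IPI}$

We first recover (1) without assuming any expansion.

**Corollary 1.** *Assume H1. Let $J=\emptyset$, let $\Sigma$ be the isochron of (3) through $p$, and start at $p$. Then, uniformly in $0\le n\le e^{c/\epsilon}$,*

$$\operatorname{Var}(I_{n+1}\mid\Omega_{n+1})=\sum_k\epsilon_k\sigma^2_{\phi,k}+O(\epsilon^2).$$

*Proof.* Here $P=Z$ for $t\le0$, so $R=Z$ on $(0,T]$ and $R=0$ elsewhere. At $y=0$, the coefficient of $\epsilon_k$ in (13) is $\int_{-nT}^T\lambda_kR_k^2\,dt=\sigma^2_{\phi,k}$. ∎

For other sections, the two measures of edge importance are related as follows.

**Corollary 2.** *Under H1–H2, every edge satisfies*

$$\sigma^2_{{\rm ISI},k}=\sigma^2_{\phi,k}-2\sum_{j\ge1}\mathcal C_k(j),\qquad
\sigma^2_{\phi,k}\le\Big(1+\sum_{i=1}^{d-1}\frac{1-|\mu_i|^2}{|1-\mu_i|^2}\Big)\,\sigma^2_{{\rm ISI},k}. \tag{14}$$

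*Proof.* The sum $\sum_{j\in\mathbb Z}R(t-jT)$ telescopes to $Z(t)$. Using this twice, together with periodicity,

$$\sum_{j\in\mathbb Z}\mathcal C_k(j)=\int_{\mathbb R}\lambda_kR_k\,(\zeta_k\cdot Z)\,dt=\int_0^T\lambda_k\,(\zeta_k\cdot Z)^2dt.$$

Since $\mathcal C_k$ is even, the identity follows.

For the inequality, fix $t\in(0,T]$ and let $g(z)=\sum_{j\ge0}R_k(t-jT)z^j$. For $j\ge1$ we have $R(t-jT)=(M_t^{\mathsf T})^{j-1}R(t-T)$, and $R(t-T)$ annihilates $F(\gamma(t))$. By Cramer's rule, $g$ is a polynomial of degree at most $d-1$ divided by $\prod_{i=1}^{d-1}(1-\mu_iz)$.

Such functions form a $d$-dimensional subspace of the Hardy space $H^2$. With $\mu_0=0$, the classical Takenaka–Malmquist functions

$$\varphi_j(z)=\frac{\sqrt{1-|\mu_j|^2}}{1-\mu_jz}\prod_{0\le i<j}\frac{z-\bar\mu_i}{1-\mu_iz},\qquad0\le j\le d-1,$$

are an orthonormal basis of this subspace. The Cauchy–Schwarz inequality gives

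$$(\zeta_k\cdot Z(t))^2=|g(1)|^2\le\Big(\sum_{j=0}^{d-1}|\varphi_j(1)|^2\Big)\sum_{j\ge0}R_k(t-jT)^2.$$

Multiply by $\lambda_k(\gamma(t))$ and integrate over $(0,T]$. ∎

The identity in (14) is an edge-by-edge version of the classical relation between long-run variability and serial correlation [15]. It says that the gap between the ISI and IPI variances is a first-order effect, accounted for by correlations between intervals. The next result shows that the gap can be arbitrarily large relative to the IPI variance.

**Corollary 3.** *Assume H1, and suppose that at each point of $\Gamma$ some edge has $\partial_kf\ne0$. There is $c_0>0$ such that the voltage section through any $p\in\Gamma$ with $f(p)>0$ satisfies*

$$\sum_k\sigma^2_{{\rm ISI},k}\ge c_0/f(p)^2.$$

*Proof.* For any $p\in\Gamma$, parametrize the cycle so that $\gamma(0)=p$, and let $\psi$ solve (7) with $\psi(T)=\nabla v$. The integral $\int_0^T\sum_k\lambda_k(\zeta_k\cdot\psi)^2dt$ is continuous in $p$ and positive by Lemma 4. Let $c_0$ be its minimum over $\Gamma$. When $f(p)>0$, we have $R=\psi/f(p)$ on $(0,T]$. ∎

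The leading coefficient thus diverges at both ends of an upstroke, whereas the $\sigma^2_{\phi,k}$ do not depend on $p$. In particular, the increase of variance with threshold observed in [5] cannot hold for this coefficient over a whole upstroke.

### 4.2 Accuracy of the Shielding and Langevin Approximations

For $S\subset\mathcal E$, let $\sigma^2(S)$ denote $\operatorname{Var}(I_{n+1}\mid\Omega_{n+1})$ when all edges outside $S$ are shielded. Define the interaction of the edges in $S$ by

$$\Delta(S)=\sum_{S'\subset S}(-1)^{|S\setminus S'|}\sigma^2(S').$$

**Corollary 4.** *Assume H1–H2, fix $m\ge2$, and let $m\log\epsilon/\log\rho\le n\le e^{c/\epsilon}$. Then*

$$\sigma^2(\mathcal E)-\sigma^2(S)=\sum_{k\notin S}\epsilon_k\sigma^2_{{\rm ISI},k}+O(\epsilon^2),\qquad
\sigma^2(\mathcal E)=\sum_{|S|\le m}\Delta(S)+O(\epsilon^{m+1}).$$

*For a voltage threshold and the same $\boldsymbol\epsilon$, the conditional variances and third cumulants of the Markov and Langevin models differ by*

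$$\sum_k\epsilon_k^2\big\langle\lambda_k\,\partial_k\Theta\,\partial_k^2\Theta\big\rangle+O(\epsilon^3)\qquad\text{and}\qquad-\sum_k\epsilon_k^2\int_{-\infty}^T\lambda_kR_k^3\,dt+O(\epsilon^3), \tag{15}$$

*respectively, where each difference is Markov minus Langevin.*

*Proof.* Shielding deletes from (9) the monomials that contain a shielded edge. This gives the first formula. By inclusion–exclusion, $\Delta(S)$ retains exactly the monomials with support $S$, up to $O(\epsilon^{m+1})$. This gives the second. Finally, $\Theta$, $a_l$ and $b_l$ do not depend on $J$, so (15) follows from (10), (11) and $\nabla\Theta=-R$ on $\gamma$. ∎

Models with at most $m$ noisy edges therefore determine the full variance through order $m$.

Both integrands in (15) are odd in $\zeta_k$. A pair of opposite edges thus contributes to the Langevin error through its *net* flux, although it contributes to the leading variance through its *total* flux. Grima, Thomas and Straube found an analogous role for detailed balance in the concentration statistics of chemical networks [16].

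## 5 Discussion

The additive decomposition of [5] is the first term of a series whose $m$th term couples at most $m$ molecular transitions. The same structure holds for intervals measured at a voltage threshold, for their serial correlations and higher cumulants, and for discrete channels.

### 5.1 Relation to Other Methods

The leading term of (2) is the prediction of linear response theory. The idea of adding transverse deviations to phase diffusion belongs to earlier work such as [6–11]. Our contributions are the higher-order terms, the remainder estimate that is uniform over exponentially many cycles, and the passage to the unconditioned stationary train.

Several of the tools are classical. Expanding a backward equation along deterministic characteristics goes back at least to Fleming [17]; see also [18]. The scaling $\epsilon^{r-1}$ of the $r$th cumulant is familiar from the system-size expansion [19]. Exponential estimates like Lemma 1 appear for channel models in [13], and the change of measure in Appendix A follows the usual large-deviation lower bound [18]. The summable residual (12) lets us combine these tools without ellipticity or a mixing estimate. This matters because the voltage carries no direct noise, and shielding makes the noise still more degenerate.

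### 5.2 Limitations

The series are asymptotic. We claim neither convergence nor numerical error bounds at a given channel number, and we have run no simulations. Missed spikes are exponentially rare and do not appear in any coefficient, although they can dominate at moderate noise [5].

Theorem 2 concerns the Markov model only, since the Langevin model far from $\Gamma$ depends on a choice of boundary behavior. For Langevin models and for bistable neurons we obtain the conditional statement of Theorem 1. Corollary 1 uses deterministic isochrons; we do not construct the noise-dependent mean–return-time isochrons also considered in [5].

Finally, H1, the crossing condition in H3 and the density of the basin are hypotheses on the deterministic equations. We have not verified them rigorously for particular HH parameters.

## Appendix A. Proof of Lemma 5

Fix $\eta\in(0,1/2)$ and $x\in\mathcal D$.

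**1. An arbitrarily small change of rates leads into the basin.** Let $\theta_k$ be continuous functions on $[0,1]$ with $|\theta_k|\le\eta$, extended by zero for $t>1$. Let $x_\theta$ solve

$$\dot x_\theta=F(x_\theta)+\sum_k\theta_k(t)\lambda_k(x_\theta)\zeta_k,\qquad x_\theta(0)=x. \tag{16}$$

This path stays in $\mathcal D$, because the modified rates are positive.

The derivative of $\theta\mapsto x_\theta(1)$ at $\theta=0$ is surjective. Otherwise some nonzero covector would annihilate its range. The solution $\psi$ of (7) along $\Phi_t(x)$ with that terminal value would satisfy

$$\int_0^1\sum_k\theta_k\lambda_k\,(\zeta_k\cdot\psi)\,dt=0\quad\text{for all }\theta .$$

The fluxes are positive for $t>0$, so this contradicts Lemma 4.

By the inverse function theorem, applied on a suitable $d$-dimensional space of controls, the endpoints $x_\theta(1)$ fill a neighborhood of $\Phi_1(x)$. By H4 we can choose $\theta$ so that $x_\theta(1)$ lies in the basin. Then $x_\theta$ crosses $\Sigma$ transversally, in the interior of $B$, at some time $t_x>2$. By the intermediate value theorem, every path with continuous voltage that stays close enough to $x_\theta$ on $[0,t_x+1]$ meets $B$ during $[1,t_x+1]$.

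**2. The modified process follows this path.** Let $\mathbb P^\theta$ be the law of the Markov model with rates multiplied by $1+\theta_k(t)$. Its drift is the right side of (16). Its martingale part has variance $O(1/N)$ on bounded time intervals. Doob's and Gronwall's inequalities give

$$\mathbb P^\theta_{x'}(t_B\le t_x+1)\ge\tfrac12$$

for all large $N$ and all states $x'$ in a neighborhood of $x$. Cover $\mathcal D$ by finitely many such neighborhoods, and let $t_\eta$ be the largest of the corresponding times $t_x+1$.

**3. The change of measure has small cost.** Let $\beta_k=\lambda_k(X)/\epsilon_k$ be the original intensities, so that $\sum_k\beta_k\le C_0N$ with $C_0$ independent of $\eta$. The likelihood ratio is

$$L_\theta=\frac{d\mathbb P^\theta}{d\mathbb P}=\exp\sum_k\Big(\int_0^1\log(1+\theta_k)\,d\mathcal N_k-\int_0^1\theta_k\beta_k\,dt\Big).$$

We have $L_\theta^2=L_{2\theta+\theta^2}\exp\sum_k\int_0^1\theta_k^2\beta_k\,dt$. The first factor has mean one, so $\mathbb EL_\theta^2\le e^{C_0\eta^2N}$. The Cauchy–Schwarz inequality now gives, for every initial state,

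$$\mathbb P_{x'}(t_B\le t_\eta)\ge\tfrac14e^{-C_0\eta^2N}.$$

By the Markov property at multiples of $t_\eta$, the variable $t_B/t_\eta$ is dominated by a geometric variable with this success probability. Hence

$$\mathbb E_{x'}[t_B^{\,j}]\le j!\,(4t_\eta)^j\,e^{jC_0\eta^2N}.$$

Choose $\eta$ so that $jC_0\eta^2\le\delta$. ∎

## Appendix B. Proof of Proposition 1

Let $v_1=\min_\Gamma v<u$. The function $f$ is strictly decreasing in $v$, and for each $v$ it is affine and nonconstant in $q$. It vanishes at the lowest point of $\Gamma$, where all channel fractions are positive, and it is positive at $p$. There are therefore vertices $q^-$ and $q^+$ of the product of simplices with

$$f(v_1,q^-)<0<f(u,q^+).$$

Choose $v_2<v_3<v_1$ with $f(v_2,q^-)<0$. In the configuration $q^-$, all channels of a given type occupy one state, which we call *home*.

Multiply the rates out of the home states by a smooth function of $v$ with values in $[\eta^2,1]$, equal to $\eta^2$ for $v\le v_2$ and to $1$ for $v\ge v_3$. The model near $\Gamma$ is unchanged. The constants below are independent of $\eta$ and $N$.

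**1. Short intervals and entry into a trap.** Label the channels. Fix a time $t_0$ in which the voltage moves by less than $\frac12\min(v_1-v_3,u-v_1)$. To *steer* to $q^\pm$ means that, during a time $t_0$, each channel follows a prescribed shortest path to its state in $q^\pm$ and makes no other transition.

Starting from $V\ge v_1$, steering has probability at least $e^{-CN}$. Indeed, it involves at most $CN$ transitions, each with rate bounded below. The total rate is at most $CN$, and the transition times of each channel range over a simplex whose volume is bounded below. Waiting for a bounded time without any transition also has probability at least $e^{-CN}$.

From a spike, steer to $q^-$, wait until $V\le v_1$, steer to $q^+$, and wait until $V=u$. This shows that

$$\mathbb P(I_1\le C)\ge e^{-CN}. \tag{17}$$

From an arbitrary state, the same sequence produces a spike in bounded time, with probability bounded below in terms of $\eta$ and $N$. All ISI moments are therefore finite, and Step 1 of §3.4 gives a unique stationary law.

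Alternatively, steer from a spike to $q^-$ and keep waiting. With probability at least $e^{-CN}$, the process reaches $(v_2,q^-)$ after at most $CN$ transitions, and hence after at most $CN$ spikes.

**2. The trap is deep.** Start at $(v_2,q^-)$, and let $D$ be the number of channels away from home. There is $\delta>0$ such that $f(v_2,q)<0$ whenever $D\le\delta N$. Thus $V\le v_2$ until $D$ exceeds $\delta N$.

Let $d_i$ be the directed graph distance from state $i$ to home. Put

$$\chi_i=1+\eta^{-1}(1-\beta^{d_i}),$$

where $\beta\in(0,1/2]$ is a small constant. Then $\chi_i=1$ at home, and $1/(2\eta)\le\chi_i\le2/\eta$ elsewhere.

From a state away from home, a step toward home lowers $\chi$ by $\eta^{-1}\beta^{d_i-1}(1-\beta)$. No step raises it by more than $\eta^{-1}\beta^{d_i}$. For small $\beta$, independent of $\eta$, the drift of $\chi$ in such a state is therefore at most $-c_1\chi_i$, with $c_1>0$. At home the drift is at most $C\eta$ while $V\le v_2$.

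Let $\Xi$ be the product of the weights $\chi$ over all channels. While $V\le v_2$,

$$\mathcal L\Xi\le(C\eta N-c_1D)\,\Xi .$$

The right side is positive only if $D\le C\eta N/c_1$. In that case $\Xi\le(2/\eta)^{C\eta N/c_1}\le e^N$ for small $\eta$. Hence $\mathcal L\Xi\le Ne^N$ for small $\eta$. When $D>\delta N$ we have $\Xi\ge(2\eta)^{-\delta N}$, so Dynkin's formula gives

$$\mathbb P(D\text{ exceeds }\delta N\text{ by time }t)\le(1+tNe^N)(2\eta)^{\delta N}.$$

Given any $\Lambda>0$, we can fix $\eta$ so that this is at most $1/2$ at $t=e^{\Lambda N}$, for all large $N$.

**3. The variance is large.** By Steps 1 and 2, with probability at least $e^{-CN}$ one of the first $CN$ intervals is at least $e^{\Lambda N}$. Stationarity and a union bound give $\mathbb P_\pi(I_1\ge e^{\Lambda N})\ge e^{-CN}$, after enlarging $C$.

Let $I_1'$ be an independent copy of $I_1$. Together with (17), we obtain

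$$\operatorname{Var}_\pi(I_1)=\tfrac12\mathbb E(I_1-I_1')^2\ge e^{-2CN}\big(e^{\Lambda N}-C\big)^2 .$$

Taking $\Lambda=C+1$ proves the proposition. ∎

## References

1. J. A. White, J. T. Rubinstein, A. R. Kay. Channel noise in neurons. *Trends Neurosci.* 23 (2000), 131–137.
2. N. T. Schmandt, R. F. Galán. Stochastic-shielding approximation of Markov chains and its application to efficiently simulate random ion-channel gating. *Phys. Rev. Lett.* 109 (2012), 118101.
3. D. R. Schmidt, P. J. Thomas. Measuring edge importance: a quantitative analysis of the stochastic shielding approximation for random processes on graphs. *J. Math. Neurosci.* 4 (2014), 6.
4. S. Pu, P. J. Thomas. Fast and accurate Langevin simulations of stochastic Hodgkin–Huxley dynamics. *Neural Comput.* 32 (2020), 1775–1835.
5. S. Pu, P. J. Thomas. Resolving molecular contributions of ion channel noise to interspike interval variability through stochastic shielding. *Biol. Cybern.* 115 (2021), 267–302; arXiv:2011.08444.
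6. F. Mori, H. Kori. Period variability of coupled noisy oscillators. *Phys. Rev. E* 87 (2013), 030901.
7. F. Mori, A. S. Mikhailov. Precision of collective oscillations in complex dynamical systems with noise. *Phys. Rev. E* 93 (2016), 062206.
8. H. Kaji, F. Mori, H. Ito. Enhanced precision of circadian rhythm by output system. arXiv:2206.01321.
9. T. Schwalger, B. Lindner. Patterns of interval correlations in neural oscillators with adaptation. *Front. Comput. Neurosci.* 7 (2013), 164.
10. P. Hitczenko, G. S. Medvedev. The Poincaré map of randomly perturbed periodic motion. *J. Nonlinear Sci.* 23 (2013), 835–861.
11. A. J. Karamchandani. Events in noise-driven oscillators: Markov renewal processes and the "unruly" breakdown of phase-reduction theory. arXiv:2411.05792.
12. K. Holzhausen, L. Ramlow, S. Pu, P. J. Thomas, B. Lindner. Mean-return-time phase of a stochastic oscillator provides an approximate renewal description for the associated point process. *Biol. Cybern.* 116 (2022), 235–251.
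13. K. Pakdaman, M. Thieullen, G. Wainrib. Fluid limit theorems for stochastic hybrid systems with application to neuron models. *Adv. Appl. Probab.* 42 (2010), 761–794; arXiv:1001.2474.
14. G. Giacomin, C. Poquet, A. Shapira. Small noise and long time phase diffusion in stochastic limit cycle oscillators. *J. Differential Equations* 264 (2018), 1019–1049.
15. D. R. Cox, P. A. W. Lewis. *The Statistical Analysis of Series of Events.* Methuen, 1966.
16. R. Grima, P. Thomas, A. V. Straube. How accurate are the nonlinear chemical Fokker–Planck and chemical Langevin equations? *J. Chem. Phys.* 135 (2011), 084103.
17. W. H. Fleming. Stochastic control for small noise intensities. *SIAM J. Control* 9 (1971), 473–517.
18. M. I. Freidlin, A. D. Wentzell. *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.
19. N. G. van Kampen. *Stochastic Processes in Physics and Chemistry*, 3rd ed. North-Holland, 2007.
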